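# A Simple Averaging Proof That Perturbed Maximization Improves Randomness in Paper Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Conferences randomize the assignment of papers to reviewers, and would like to gain as much randomness as possible at a given assignment quality. Xu, Jecmen, Song and Fang proved that their Perturbed Maximization (PM) algorithm dominates Probability Limited Randomized Assignment (PLRA) in quality and in five randomness metrics, with high probability on random discrete similarity matrices. Their proof constructs two auxiliary greedy algorithms and compares the outputs. In this work, we give a short, self-contained proof of the full theorem without either algorithm. One exchange between two reviewers shows that the PM solution is any PLRA solution averaged over tied similarities, provided that the reviewer load constraints can be ignored. All six comparisons follow from this identity, and so does the companion theorem for blockwise dominant matrices.

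## 1 Introduction

Large conferences match papers with reviewers by optimization. An instance consists of $n_p$ papers, $n_r$ reviewers and a matrix $\mathbf S$ of nonnegative similarities. Every paper needs $\ell_p$ reviewers, and no reviewer may take more than $\ell_r$ papers, where $\ell_p$ and $\ell_r$ are positive integers. Since a predictable matching is easy to manipulate, organizers may instead choose a probability $x_{p,r}$ for each paper-reviewer pair and then sample a matching.

**PLRA** [1] chooses these probabilities to maximize expected similarity, with each probability capped at $Q$. **PM** [2] first passes each probability through a concave function, which rewards spreading the probability out. The main theorem of Xu et al. [2, Theorem 3] says that on random matrices with few similarity levels, PM loses no quality and is at least as random as every PLRA solution. It also says that PM is strictly more random than some PLRA solution.

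The original proof solves both optimization problems explicitly, through algorithms called Greedy and Balanced Greedy. It proves both outputs feasible with Bernstein's inequality, identifies them with solutions of PLRA and PM, and compares formulas for their entries. We show that the two problems can be compared without solving either one.

Our contributions are as follows. **(1).** We prove by one exchange that, for a single paper, the PM optimum is the average over ties of any PLRA optimum (Section 4). This gives uniqueness of the PM optimum and all six comparisons together. **(2).** We deduce the main theorem under its original assumptions, with failure probability at most $5\cdot2^{-c/6}$ (Section 5). We bound the loads of only one random assignment, and obtain the strict inequalities by changing one of its rows. **(3).** We deduce the blockwise theorem [2, Theorem 2] from the same identity (Section 5).

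## 2 Related Work

The closest work is that of Xu et al. [2], who built on the randomized assignments of Jecmen et al. [1]. Theorems 2 and 3 below are theirs, and their proofs are the only earlier ones we know. Cui et al. [3] later extended PM with soft constraints and a scalable implementation. We keep several ideas from [2]: optimizing each paper separately, bounding loads by symmetry and a union bound, shifting probability toward higher similarity, comparing metrics by Jensen's inequality, and finding a tie by revealing one reviewer last. What we add is the direct comparison in Lemma 4.1 and the one-row construction for the strict inequalities.

The tools themselves are classical. Making opposite exchanges in two feasible points is the basic device of discrete convex analysis [4], and pairwise exchanges characterize separable concave optima on polymatroids [5]. Points that simultaneously minimize all symmetric convex functions were studied by Veinott [6] and Tamir [7]. That a small perturbation of a linear program selects among its optimal solutions is known as exact regularization [8, 9]. Our load bound uses the exponential moment method [10]. We do not invoke any theorem from these works.

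## 3 Metrics for Randomness and Problem Statement

We use the definitions of [2]. Fix $Q\in(0,1]$, and let

$$\Delta=\Big\{z\in[0,Q]^{n_r}:\ \sum_r z_r=\ell_p\Big\}$$

be the set of possible rows for one paper. An assignment $\mathbf x$ is **feasible** if its rows lie in $\Delta$ and the **load** $\sum_p x_{p,r}$ of every reviewer $r$ is at most $\ell_r$.

A **perturbation function** is a differentiable, non-decreasing, concave function $f:[0,1]\to[0,1]$ with $f(0)=0$. Throughout, $f$ is a *strictly* concave perturbation function, so $f'$ is nonnegative and strictly decreasing. Let $\mathrm{PLRA}(Q)$ and $\mathrm{PM}(Q,f)$ denote the sets of feasible assignments that maximize, respectively,

$$\mathrm{Quality}(\mathbf x)=\sum_{p,r}S_{p,r}\,x_{p,r}\qquad\text{and}\qquad \mathrm{PQuality}_f(\mathbf x)=\sum_{p,r}S_{p,r}\,f(x_{p,r}).$$

There are five randomness metrics. The arrows mark the preferred direction.

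1. **Maximum probability** $(\downarrow)$: $\mathrm{Maxprob}(\mathbf x)=\max_{p,r}x_{p,r}$.
2. **Average maximum probability** $(\downarrow)$: $\mathrm{AvgMaxp}(\mathbf x)=\frac1{n_p}\sum_p\max_r x_{p,r}$.
3. **Support size** $(\uparrow)$: $\mathrm{Support}(\mathbf x)=|\{(p,r):x_{p,r}>0\}|$.
4. **Entropy** $(\uparrow)$: $\mathrm{Entropy}(\mathbf x)=-\sum_{p,r}x_{p,r}\ln x_{p,r}$, where $0\ln0=0$.
5. **L2 norm** $(\downarrow)$: $\mathrm{L2Norm}(\mathbf x)=\big(\sum_{p,r}x_{p,r}^2\big)^{1/2}$.

**Problem statement.** Say that $\mathbf x$ **dominates** $\mathbf y$ if $\mathrm{Quality}(\mathbf x)\ge\mathrm{Quality}(\mathbf y)$ and $\mathbf x$ is at least as good as $\mathbf y$ in all five metrics. On the instances considered in [2], we must show that every PM solution dominates every PLRA solution, and is strictly better than some PLRA solution in three specified metrics.

## 4 Perturbed Maximization as Averaging

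In this section, we first consider one paper, with similarity row $s$. A row $z\in\Delta$ is **quality-optimal** if it maximizes $\sum_r s_rz_r$ over $\Delta$, and **$f$-optimal** if it maximizes $\sum_r s_rf(z_r)$ over $\Delta$. We assume $\Delta\ne\emptyset$, so both kinds of row exist by compactness.

**Definition 4.1 (Tie Average).** The **tie average** $\bar z$ of $z\in\Delta$ replaces each $z_r$ by the mean of $z$ over the reviewers with similarity $s_r$. The tie average of an assignment is taken row by row.

The row $\bar z$ lies in $\Delta$ and has the same quality as $z$.

**Definition 4.2 (Separated Row).** The row $s$ is **separated** if every reviewer $a$ who has positive probability in some quality-optimal row satisfies

$$s_a>0\qquad\text{and}\qquad s_af'(Q)\ge s_bf'(0)\quad\text{whenever }s_b<s_a.\tag{1}$$

**Lemma 4.1.** *If $s$ is separated and $y$ is any quality-optimal row, then $\bar y$ is the unique $f$-optimal row.*

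Applying the lemma to every paper reduces dominance to a question about loads.

**Theorem 1.** *Suppose every row of $\mathbf S$ is separated, and let $\mathbf x^*$ be the matrix formed by the $f$-optimal rows of the papers. If $\mathbf x^*$ is feasible, then the following hold.*

*(a) $\mathrm{PM}(Q,f)=\{\mathbf x^*\}$, and $\mathrm{PLRA}(Q)$ is the set of feasible assignments whose rows are all quality-optimal.*

*(b) Every $\mathbf y\in\mathrm{PLRA}(Q)$ satisfies $\bar{\mathbf y}=\mathbf x^*$ and is dominated by $\mathbf x^*$. If $\mathbf y\ne\mathbf x^*$, the comparisons in $\mathrm{L2Norm}$ and $\mathrm{Entropy}$ are strict.*

Both proofs are in Appendix A.1.

## 5 Theoretical Analysis

We now apply Theorem 1 to the two results of [2], keeping their original numbers. The first concerns a conference divided into subject areas.

**Definition 5.1 (Blockwise Dominant Matrix [2]).** Divide the papers and reviewers into $k$ areas, where area $i$ has $p_i\ge1$ papers and $r_i\ge1$ reviewers. The matrix $\mathbf S$ is **blockwise dominant** if a paper in area $i$ and a reviewer in area $j$ always have similarity $A_{i,j}\ge0$, where $A_{i,i}>A_{i,j}$ for all $j\ne i$. Put $\mathrm{Dom}(\mathbf A)=\sup\{\alpha: A_{i,i}\ge\alpha A_{i,j}\text{ for all }i\ne j\}$.

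**Theorem 2 (Xu et al. [2]).** *Let $\mathbf S$ be blockwise dominant. Suppose that (i) the $r_i$ are not all equal, (ii) $p_i\ell_p\le r_i\ell_r$ for all $i$, and (iii) $Qr_i\ge\ell_p$ for all $i$. Suppose also that $f'(0)<\mathrm{Dom}(\mathbf A)f'(1)$. Then every $\mathbf x\in\mathrm{PM}(Q,f)$*

*(a) dominates every $\mathbf y\in\mathrm{PLRA}(Q)$, and*

*(b) is strictly better than some $\mathbf y\in\mathrm{PLRA}(Q)$ in all of $\mathrm{AvgMaxp}$, $\mathrm{L2Norm}$ and $\mathrm{Entropy}$.*

Here $\mathbf x^*$ is uniform within each area, and assumption (ii) says exactly that it is feasible. The proof is in Appendix A.2. We turn to the main theorem.

**Theorem 3 (Xu et al. [2]).** *Let the entries of $\mathbf S$ be independent and uniform on $\{v_1,\dots,v_k\}$, where $0<v_1<\dots<v_k$. Suppose that for some $c>0$,*

$$\text{(i) } k\le n_p/c,\qquad \text{(ii) } \ell_r\ge c\ln n_r,\qquad \text{(iii) } 2n_p\ell_p\le n_r\ell_r,\qquad \text{(iv) } Q(n_r-1)\ge\ell_p.$$

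*Suppose also that $f'(0)<\frac{v_i}{v_{i-1}}f'(1)$ for $2\le i\le k$. Then with probability at least $1-5\cdot2^{-c/6}=1-e^{-\Omega(c)}$, every $\mathbf x\in\mathrm{PM}(Q,f)$*

*(a) dominates every $\mathbf y\in\mathrm{PLRA}(Q)$, and*

*(b) is strictly better than some $\mathbf y\in\mathrm{PLRA}(Q)$ in all of $\mathrm{Support}$, $\mathrm{L2Norm}$ and $\mathrm{Entropy}$.*

The proof is in Appendix A.3. Assumptions (ii) and (iii) make it likely that $\mathbf x^*$ leaves every reviewer one unit of spare capacity, which gives (a). Assumptions (i) and (iv) make it likely that some paper has a quality-optimal row with smaller support than its tie average. The spare capacity lets us insert that row into $\mathbf x^*$, which gives (b).

**Remark.** Changing only one row also avoids a subtlety. The load bound for Greedy in [2] treats the reviewers as symmetric, which requires a suitable tie-breaking rule. For example, if $k=1$ and ties are broken by index, Greedy sends every paper to the same reviewers. We need symmetry only for $\mathbf x^*$, where it follows from uniqueness.

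## 6 Conclusion

We have derived both dominance theorems of [2] from one identity: the PM solution is the tie average of every PLRA solution. The proof uses the assumptions on $f'$ only through (1). Hence, in both theorems, $f'(1)$ may be replaced by $f'(Q)$ and the inequality may be non-strict. Like the original argument, ours does not address instances in which the separately optimized rows overload a reviewer.

## References

[1] S. Jecmen, H. Zhang, R. Liu, N. B. Shah, V. Conitzer, and F. Fang. Mitigating manipulation in peer review via randomized reviewer assignments. In *NeurIPS*, 2020.

[2] Y. E. Xu, S. Jecmen, Z. Song, and F. Fang. A one-size-fits-all approach to improving randomness in paper assignment. In *NeurIPS*, 2023. arXiv:2310.05995.

[3] M. Cui, C. Dai, Y. E. Xu, and F. Fang. A unified framework for scalable and robust paper assignment. arXiv:2601.14402, 2026.

[4] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

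[5] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 54(2):227–236, 1991.

[6] A. F. Veinott, Jr. Least $d$-majorized network flows with inventory and statistical applications. *Management Science*, 17(9):547–567, 1971.

[7] A. Tamir. Least majorized elements and generalized polymatroids. *Mathematics of Operations Research*, 20(3):583–589, 1995.

[8] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17(6):745–752, 1979.

[9] M. P. Friedlander and P. Tseng. Exact regularization of convex programs. *SIAM Journal on Optimization*, 18(4):1326–1350, 2007.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

## A Missing Proofs in Sections 4 and 5

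### A.1 Proofs of Lemma 4.1 and Theorem 1

**Proof of Lemma 4.1:** Suppose that $x\ne\bar y$ is $f$-optimal. The two rows have equal sums, so there are reviewers $a,b$ with $x_a<\bar y_a$ and $\bar y_b<x_b$. Without leaving $\Delta$, we can move a little probability from $b$ to $a$ in $x$, and from $a$ to $b$ in $\bar y$. Since $x$ is $f$-optimal and $\bar y$ is quality-optimal,

$$s_af'(x_a)\le s_bf'(x_b)\qquad\text{and}\qquad s_b\le s_a.\tag{2}$$

As $\bar y_a>0$, condition (1) applies to $a$. In particular, $s_a>0$.

- If $s_b=s_a$, then $x_a<\bar y_a=\bar y_b<x_b$, so $s_af'(x_a)>s_bf'(x_b)$.
- If $s_b<s_a$, then $x_a<Q$ gives $s_af'(x_a)>s_af'(Q)\ge s_bf'(0)\ge s_bf'(x_b)$.

Both cases contradict (2). ∎

**Proof of Theorem 1:** By Lemma 4.1, each row of $\mathbf x^*$ is both uniquely $f$-optimal and quality-optimal. Both objectives are sums over rows, and $\mathbf x^*$ is feasible. So a feasible assignment maximizes either objective exactly when each of its rows is optimal for that objective. This proves (a), and Lemma 4.1 then gives $\bar{\mathbf y}=\mathbf x^*$ for every $\mathbf y\in\mathrm{PLRA}(Q)$.

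Tie averaging preserves quality, never raises the maximum of a row, and keeps positive entries positive. This handles Quality, Maxprob, AvgMaxp and Support. Jensen's inequality for the strictly convex functions $t^2$ and $t\ln t$, applied to each group of tied entries, handles L2Norm and Entropy. These last two comparisons are strict unless $\mathbf y=\bar{\mathbf y}$. ∎

### A.2 Proof of Theorem 2

**Proof of Theorem 2:** Consider a paper in area $i$. By (iii), its quality-optimal rows are exactly the rows in $\Delta$ supported on area $i$. By (i) we have $k\ge2$, so $A_{i,i}>0$. For $j\ne i$,

$$A_{i,i}f'(Q)\ge A_{i,i}f'(1)\ge A_{i,j}f'(0).$$

The last step is trivial if $A_{i,j}=0$, and otherwise follows from $\mathrm{Dom}(\mathbf A)\le A_{i,i}/A_{i,j}$. Thus every row of $\mathbf S$ is separated. By Lemma 4.1, $\mathbf x^*$ equals $\ell_p/r_i$ within area $i$ and vanishes across areas. It is feasible by (ii), so Theorem 1 gives (a).

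For (b), choose an area with the largest $r_i$. By (i) and (iii), it has two reviewers $a,b$, and $0<\ell_p/r_i<Q$. In the row of one of its papers, move a small positive probability from $b$ to $a$. If the area has a second paper, make the opposite move in that paper's row, which restores all loads. Otherwise the new load of $a$ is at most $Q\le\ell_r$. In both cases the result $\mathbf y$ is feasible and has quality-optimal rows, so $\mathbf y\in\mathrm{PLRA}(Q)$. Each changed row has a larger maximum than before, so the comparison in AvgMaxp is strict. Theorem 1(b) gives the other two strict comparisons. ∎

### A.3 Proof of Theorem 3

**Proof of Theorem 3:** We may assume $c\ge6$, since the bound is vacuous otherwise. By (iv), $n_r\ge2$ and $\Delta\ne\emptyset$. Every row of $\mathbf S$ is separated, because $v_if'(Q)\ge v_if'(1)>v_{i-1}f'(0)\ge v_jf'(0)$ for $j<i$. Let $\mathbf x^*$ be as in Theorem 1.

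**Part (a).** Each row of $\mathbf x^*$ is determined by the corresponding row of $\mathbf S$, so the rows are independent. By uniqueness, permuting a paper's similarities permutes its $f$-optimal row in the same way. Hence $\mathbf E[x^*_{p,r}]=\ell_p/n_r$.

Let $L_r=\sum_p x^*_{p,r}$. Using $2^t\le1+t$ on $[0,1]$ and then (iii), we get

$$\mathbf E\big[2^{L_r}\big]\le(1+\ell_p/n_r)^{n_p}\le e^{\ell_r/2}.$$

Now apply Markov's inequality and a union bound. Since $\ln2-\frac12>\frac16$, assumption (ii) gives

$$\Pr[\exists r:\ L_r>\ell_r-1]\ \le\ n_r\,2^{1-\ell_r}e^{\ell_r/2}\ \le\ 2n_r\,e^{-\ell_r/6}\ \le\ 2n_r^{1-c/6}\ \le\ 4\cdot2^{-c/6}.\tag{3}$$

Outside this event $\mathbf x^*$ is feasible, so Theorem 1 gives $\mathrm{PM}(Q,f)=\{\mathbf x^*\}$ and (a).

**Part (b).** Fix a reviewer $u$, and reveal all columns of $\mathbf S$ except column $u$. For each paper $p$, choose a row $z^p$ of highest quality among the rows in $\Delta$ that vanish at $u$. Such rows exist by (iv). Let $t_p$ be the smallest similarity on the support of $z^p$.

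Now reveal column $u$. Given the other columns, the events $S_{p,u}=t_p$ are independent and each has probability $1/k$. By (i),

$$\Pr[\forall p:\ S_{p,u}\ne t_p]=(1-1/k)^{n_p}\le e^{-c}.\tag{4}$$

With probability at least $1-5\cdot2^{-c/6}$, neither of the events in (3) and (4) occurs. In that case, fix $p$ with $S_{p,u}=t_p$ and write $z=z^p$.

If $S_{p,r}<t_p$, then $z_r=0$ by the definition of $t_p$. If $S_{p,r}>t_p$, then $r\ne u$ and $z_r=Q$, since otherwise we could improve $z$ by moving probability to $r$ from a reviewer of similarity $t_p$. So for every $w\in\Delta$,

$$\sum_r S_{p,r}(w_r-z_r)=\sum_r(S_{p,r}-t_p)(w_r-z_r)\le0,$$

and $z$ is quality-optimal.

Let $\mathbf y$ be $\mathbf x^*$ with row $p$ replaced by $z$. Each load was at most $\ell_r-1$ and grows by at most $1$, so $\mathbf y$ is feasible. By Theorem 1, $\mathbf y\in\mathrm{PLRA}(Q)$ and $\mathbf x^*=\bar{\mathbf y}$. Thus $\mathbf x^*$ is positive wherever $\mathbf y$ is. Moreover $x^*_{p,u}>0=y_{p,u}$, because $u$ is tied with a reviewer in the support of $z$. Hence $\mathrm{Support}(\mathbf x^*)>\mathrm{Support}(\mathbf y)$, and Theorem 1(b) gives the strict comparisons in L2Norm and Entropy. ∎
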